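\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\numberwithin{equation}{section}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}

\title{Spillovers of wage floors and caps in the Risk-Sharing problem with several Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks how a bound on the wage of one Agent affects the actions of his colleagues. The setting is a single-period Risk-Sharing problem with smooth, strictly risk-averse utilities, additive production and quadratic costs, in which each Agent has either a wage floor or a wage cap. Suppose that absolute risk aversion is non-increasing for the Principal and for the Agents with a floor, and non-decreasing for the Agents with a cap. It is first shown that tightening any one bound weakly raises the action of every Agent with a floor and weakly lowers that of every Agent with a cap. Each of the three conditions is then shown to be necessary among utilities satisfying the Inada conditions: one party who violates it can overturn the conclusion in a firm whose other members are all CARA. In particular, for every such Principal there is a firm in which a higher common minimum wage makes every Agent work strictly less.
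\end{abstract}

\section{Introduction}

Rules on pay rarely concern all the employees of a firm in the same way. A minimum wage binds for some of them, and a ceiling on compensation binds for others. One may then wonder whether a rule aimed at one employee changes the work that is asked of another. In the Risk-Sharing (or first-best) Principal-Agent problem with additive production, it is not obvious that it should. Actions are contractible, they do not interact in production, and without wage bounds each of them simply equates marginal cost with marginal product. The employees are linked only by the fact that they share the same risk. \\

The effect of wage bounds on the action of a single Agent has been studied before. Under Moral Hazard, Jewitt, Kadan and Swinkels \cite{JKS} characterize optimal contracts with bounded payments, and Kadan and Swinkels \cite{KS} give sufficient conditions for the action to fall when the minimum payment rises. The work closest to the present one is that of Martin \cite{Martin}, who treats the Risk-Sharing problem with constant wage bounds. She obtains a truncated Borch rule and shows that a floor leads to an action at least as large as the unconstrained one. She also points to pay bands in organizations as an application. Her model has one Agent, so the effect of a bound on colleagues does not arise there. \\

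Risk sharing among many parties goes back to Borch \cite{Borch} and Wilson \cite{Wilson}, and the role of heterogeneous risk tolerances is analyzed by Hara, Huang and Kuzmics \cite{HHK}. Bounds on individual shares appear in Gerber \cite{Gerber} and B\"uhlmann and Jewell \cite{BJ}. More recently, Blier-Wong and Lauzier \cite{BL} give conditions on constraints under which comonotonic improvement remains possible, and Bernard, Blier-Wong and Lauzier \cite{BBL} study comonotonic sharing under capacity caps. These works concern the allocation of a given risk. Spillovers between the actions of several Agents are studied under Moral Hazard, for example in \cite{DGS}, where they come from the production technology. The author knows of no earlier result on the sign of the spillovers that wage bounds create through risk sharing alone. \\

This paper determines that sign in the model of \cite{Martin} with $n$ Agents, each having a floor or a cap. Theorem \ref{theo:main} assumes that the Principal and the Agents with a floor are DARA, and that the Agents with a cap are IARA (weakly decreasing and weakly increasing absolute risk aversion). It states that tightening any bound moves \emph{every} action weakly further from its unconstrained value, and spreads the firm's state prices in the convex order. A more dispersed production noise with no larger mean has the same effect. The number of Agents is arbitrary, and the noise is subject only to integrability conditions. The effect of a bound is strict when the noise takes finitely many values and both Agents concerned have a distorted action and a variable wage. \\

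Theorems \ref{theo:P} and \ref{theo:A} give the converse for utilities satisfying the Inada conditions. If such a utility fails the condition attached to one of the three roles, then the conclusion fails in some firm where all other parties are CARA. For a Principal who is not DARA, a rise in a common minimum wage may even lower all actions at once. For the extended logarithmic utility of \cite{Martin}, two Agents are enough. \\

The proof of Theorem \ref{theo:main} ends with the inversion of a matrix whose off-diagonal entries are non-positive, as in the classical comparative statics of substitute goods \cite{Mosak}. The main step is to find suitable coordinates. These are the partial sums of each party's marginal utility across states, in which monotone risk aversion produces the required sign pattern. \\

Section \ref{sec:model} presents the model, and Section \ref{sec:opt} gathers the properties of the optimal contract that are needed later. The comparison theorem is proven in Section \ref{sec:main} and its converse in Section \ref{sec:conv}.

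\section{A Risk-Sharing problem with several Agents}
\label{sec:model}

A Principal, indexed by $0$, employs Agents $i=1,\dots,n$. Agent $i$ performs an action $a_i\in\R$ at cost $\kappa_i(a_i):=K_ia_i^2/2$, where $K_i>0$, and receives a wage $W_i\in L^2(\Omega)$. Production is $B+\sum_i a_i$, where the random variable $B$ includes any initial wealth. The net incomes are
\[
C_0:=B+\sum_{i=1}^n(a_i-W_i),\qquad C_i:=W_i-\kappa_i(a_i)\quad(i\ge1).
\]

Throughout, a \emph{utility} is a $C^2$ function $U:\R\to\R$ with $U'>0$ and $U''<0$. Its risk tolerance is $T_U:=-U'/U''$. It is DARA if $T_U$ is non-decreasing, IARA if $T_U$ is non-increasing, and CARA if it is both. Party $i$ has utility $U_i$. A utility lies below an affine function, so expected utilities are well defined in $[-\infty,+\infty)$.

Agent $i$ has a reservation wage $y_i\in\R$ and a wage bound $m_i\in\R$. Set $\eps_i=1$ if the bound is a floor and $\eps_i=-1$ if it is a cap. The Principal solves
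\begin{equation}\label{eq:pb}
\sup_{(W,a)}\ \E[U_0(C_0)]
\end{equation}
over the \emph{admissible} contracts, namely those such that for every $i\ge1$,
\begin{equation}\label{eq:cons}
\E[U_i(C_i)]\ge U_i(y_i)\qquad\text{and}\qquad \eps_i(W_i-m_i)\ge0\quad\mathbb{P}\text{-a.s.}
\end{equation}
Without wage bounds the optimal actions would be $1/K_i$. Every problem considered below is required to satisfy the following assumption.

\begin{Assumption}\label{ass}
$B\in L^2(\Omega)$, $\E|U_0(B+x)|<\infty$ for every $x\in\R$, and $m_i>y_i$ for every Agent with a cap.
\end{Assumption}

With $a=0$ and suitable constant wages, all the inequalities in \eqref{eq:cons} are then strict and the Principal's expected utility is finite.

\begin{Definition}
Consider two problems which differ only in their data $(B,m)$ and $(\tilde B,\tilde m)$. The second is \emph{tighter} than the first if
\[
\eps_i(\tilde m_i-m_i)\ge0\ \text{ for all } i\ge1,\qquad \tilde B=B+\psi(B),
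\]
where $\psi$ is non-decreasing and $\E[\psi(B)]\le0$.
\end{Definition}

Raising one floor, lowering one cap, lowering the initial wealth, and stretching $B$ about its mean all lead to tighter problems.

\section{Results on the optimal contract}
\label{sec:opt}

The arguments of this section are standard. They reduce the comparison of two problems to a finite linear system.

\subsection{Preliminary results}

By Jensen's inequality, an admissible contract giving the Principal at least $v$ satisfies
\begin{equation}\label{eq:apriori}
\E[W_i]\ge y_i+\kappa_i(a_i),\qquad U_0\Big(\E[B]+\sum_i(a_i-\E[W_i])\Big)\ge v.
\end{equation}
The costs are quadratic and $U_0(-\infty)=-\infty$. Hence \eqref{eq:apriori} confines $a$ and the $\E[W_i]$ to a bounded set, which depends on $B$ only through $\E[B]$. In particular the value of the problem is finite.

\begin{Lemma}\label{lem:unique}
Problem \eqref{eq:pb}--\eqref{eq:cons} has at most one solution.
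\end{Lemma}

\begin{proof}
The objective and the constraints are concave in $(W,a)$. If two solutions differ in $(W_i,a_i)$, their midpoint is a solution. It leaves the participation constraint of Agent $i$ slack, by strict convexity of $\kappa_i$ or strict concavity of $U_i$. If this Agent has a floor, then $C_i$ is bounded below and $a_i$ may be raised slightly. If he has a cap, $W_i$ may be lowered slightly on a non-null event on which it is bounded. In both cases the Principal strictly gains, which is a contradiction.
\end{proof}

\subsection{Finitely many states}

Suppose that $B$ takes the values $B(1)<\dots<B(N)$ with probabilities $\pi_1,\dots,\pi_N>0$. Replacing each $W_i$ by $\E[W_i|B]$ preserves admissibility and does not harm the Principal. Wages may therefore be taken to be functions of the state $s\in\{1,\dots,N\}$. The next statement is the Borch rule with bounds (compare \cite{Gerber,BJ,Martin}).

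\begin{Proposition}[Optimality conditions]\label{prop:KKT}
There is a unique optimal contract. A contract is optimal if and only if there are $\mu_0,\dots,\mu_n>0$ such that the variables $q_i:=\mu_iU_i'(C_i)$ and $p:=q_0$ satisfy $\E[p]=1$ and, for $i\ge1$,
\begin{gather}
\eps_i(W_i-m_i)\ge0,\qquad \eps_i(p-q_i)\ge0,\qquad (p-q_i)(W_i-m_i)=0,\label{eq:slack}\\
K_ia_i\E[q_i]=1,\qquad \E[U_i(C_i)]=U_i(y_i).\label{eq:action}
\end{gather}
At the optimum, $p$ is strictly decreasing in $s$, and $C_0,\dots,C_n$ are non-decreasing in $s$.
\end{Proposition}

\begin{proof}
Each wage is bounded on one side. By \eqref{eq:apriori}, the admissible contracts giving the Principal at least $v$ thus form a compact set, and a solution exists. The program is concave and strictly feasible, so the K.K.T. conditions are necessary and sufficient. With multipliers $\lambda_i\ge0$ and $Z_i\ge0$ for the two constraints in \eqref{eq:cons}, stationarity reads
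\[
U_0'(C_0)-\lambda_iU_i'(C_i)=\eps_iZ_i,\qquad \E[U_0'(C_0)]=\lambda_iK_ia_i\E[U_i'(C_i)].
\]
The second equality forces $\lambda_i>0$ and $a_i>0$. Setting $\mu_0=1/\E[U_0'(C_0)]$ and $\mu_i=\lambda_i\mu_0$ turns the K.K.T. conditions into \eqref{eq:slack}--\eqref{eq:action}.

Let $t_i:=\mu_iU_i'(m_i-\kappa_i(a_i))$. Then \eqref{eq:slack} is equivalent to
\begin{equation}\label{eq:trunc}
q_i=\min(p,t_i)\ \text{ for a floor},\qquad q_i=\max(p,t_i)\ \text{ for a cap}.
\end{equation}
Every $C_i$, $i\ge0$, is therefore a non-increasing function of $p$. Their sum is $B$ plus a constant, and the last assertion follows.
\end{proof}

The variable $p=U_0'(C_0)/\E[U_0'(C_0)]$ is the firm's \emph{state price density}. The set of states in which the bound of Agent $i$ is costly is
\[
F_i:=\{s:\ q_i(s)\ne p(s)\}.
\]
By \eqref{eq:trunc}, $F_i$ is an initial segment of $\{1,\dots,N\}$ for a floor and a final segment for a cap.

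\begin{Remark}\label{rem:dist}
Conditions \eqref{eq:slack}--\eqref{eq:action} give $\eps_i(a_i-1/K_i)\ge0$, with equality exactly when $F_i$ is empty. For one Agent with a floor, the inequality is due to \cite{Martin}. A floor applies to the gross wage, whereas the Agent cares about the wage net of costs. Asking for more work thus lowers his guaranteed net income and lets him carry more risk.
\end{Remark}

The following result of Robinson \cite[Theorems 2.1 and 4.1]{Robinson} will be used. Consider a finite-dimensional maximization problem whose objective and constraints are $C^2$ in the variable and in a parameter. Suppose that at a K.K.T. point the gradients of the active constraints are linearly independent and the Hessian of the Lagrangian is negative definite. Then for nearby parameters there is a nearby K.K.T. point which, together with its multipliers, is a Lipschitz function of the parameter.

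\begin{Lemma}\label{lem:lip}
For fixed probabilities, $(W,a,\mu)$ is a locally Lipschitz function of $(B,m)$. It is $C^1$ near any point at which no $t_i$ is a value of $p$.
\end{Lemma}

\begin{proof}
The participation constraint of Agent $i$ is the only constraint involving $a_i$, and its derivative in $a_i$ is non-zero because $a_i>0$. The gradients of the wage bounds are, up to sign, distinct coordinate vectors. All constraint gradients are therefore independent. In a direction $(w,\alpha)\ne0$ the Hessian of the Lagrangian is at most
\[
\sum_{i\ge1}\lambda_i\Big(\E\big[U_i''(C_i)(w_i-K_ia_i\alpha_i)^2\big]-K_i\alpha_i^2\,\E[U_i'(C_i)]\Big)<0.
\]
Robinson's theorem applies, and the K.K.T. points that it provides are the optima. If no $t_i$ is a value of $p$, every active constraint has a positive multiplier, so the active set is locally constant. The same two properties make the Jacobian of the K.K.T. equations for this active set invertible. The implicit function theorem then gives the second assertion.
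\end{proof}

\subsection{A general production noise}

The compactness argument below is the usual one for comonotone allocations (see \cite{FS}).

\begin{Lemma}\label{lem:approx}
Let $(\mathcal G_\nu)$ be an increasing sequence of finite $\sigma$-fields such that $B$ is measurable for the $\sigma$-field that they generate. Let $a^\nu$ and $p^\nu$ be the optimal actions and the state price density for $B^\nu:=\E[B|\mathcal G_\nu]$. Then the problem for $B$ has a unique solution, its state price density $p$ is well defined, $a^\nu\to a$, and $p^\nu\to p$ in $L^1$.
\end{Lemma}

\begin{proof}
Let $V$ and $V^\nu$ be the values for $B$ and $B^\nu$. Conditioning the wages on $\mathcal G_\nu$ shows that $V^\nu\ge V$. By \eqref{eq:apriori}, the sequences $a^\nu$ and $\E[W_i^\nu]$ are bounded.

Write $W_i^\nu=w_i^\nu(B^\nu)$, where $w_i^\nu$ is affine between consecutive values of $B^\nu$ and constant beyond the extreme ones. By Proposition \ref{prop:KKT}, the functions $w_i^\nu$ and $x\mapsto x-\sum_iw_i^\nu(x)$ are non-decreasing, and hence $1$-Lipschitz. Moreover $|w_i^\nu(0)-\E[W_i^\nu]|\le\E|B|$. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $a^\nu\to a$ and $w_i^\nu\to w_i$ locally uniformly. By martingale convergence, $W_i^\nu\to W_i:=w_i(B)\in L^2$ almost surely along it.

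For some constant $c$ one has $|C_i^\nu|\le c+\sup_\nu|B^\nu|$, and this bound is integrable by Doob's inequality. Each $U_i$ lies below an affine function, so Fatou's lemma gives $\E[U_i(C_i)]\ge\limsup\E[U_i(C_i^\nu)]$ for $i\ge0$. Thus $(W,a)$ is admissible and optimal. By Lemma \ref{lem:unique} the whole sequence converges to it in probability.

It remains to show that the variables $U_0'(C_0^\nu)$ are uniformly integrable. For $c$ large enough, $C_0^\nu\ge\min(B^\nu,0)-c$, so that $0<U_0'(C_0^\nu)\le U_0'(-c)+U_0'(B^\nu-c)$. By concavity and Jensen's inequality,
\[
U_0'(B^\nu-c)\le U_0(B^\nu-c)-U_0(B^\nu-c-1)\le U_0(-c)+U_0'(-c)B^\nu-\E[U_0(B-c-1)|\mathcal G_\nu].
\]
The right-hand side is uniformly integrable by Assumption \ref{ass}.
\end{proof}

\section{The effect of a tighter problem on the actions}
\label{sec:main}

\subsection{Differentiating the optimality conditions}

Let $B$ take finitely many values and let $(\tilde B,\tilde m)$ be tighter than $(B,m)$. Join them by the path $(B+\tau\psi(B),\,m+\tau(\tilde m-m))$, $\tau\in[0,1]$, along which the order of the states does not change. By Lemma \ref{lem:lip} the optimum is Lipschitz in $\tau$. Fix $\tau\in(0,1)$ at which it is differentiable, and denote derivatives by dots. Set
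\[
T_i:=T_{U_i}(C_i),\quad \theta_i:=\frac{\dot\mu_i}{\mu_i}\quad(i\ge0),\qquad
k_i:=\kappa_i(a_i),\quad \sigma_i:=\frac1{K_i\E[q_i]^3}\quad(i\ge1).
\]
By \eqref{eq:action}, $k_i=1/(2K_i\E[q_i]^2)$ and $\dot a_i=\E[q_i]\dot k_i$. Differentiation gives
\begin{align}
&\dot C_i=T_i\,(\theta_i-\dot q_i/q_i) &&(i\ge0),\label{L1}\\
&\dot C_i=\dot m_i-\dot k_i\ \text{ on }F_i,\qquad \dot q_i=\dot p\ \text{ off }F_i &&(i\ge1),\label{L2}\\
&\E[q_i\dot C_i]=0,\qquad \dot k_i=-\sigma_i\E[\dot q_i] &&(i\ge1),\label{L3}\\
&\sum_{i\ge0}\dot C_i=\dot B-\sum_{i\ge1}(1-\E[q_i])\dot k_i,\qquad \E[\dot p]=0.\label{L4}
\end{align}
To see \eqref{L2}, note that in a state of $F_i$ the wage equals the bound for all nearby $\tau$. In any other state, the non-negative function $\eps_i(p-q_i)$ vanishes at $\tau$, so its derivative vanishes too.

By \eqref{L2} and \eqref{L3}, $\E[p\dot C_i]=\E[(p-q_i)\dot C_i]=(1-\E[q_i])(\dot m_i-\dot k_i)$ for $i\ge1$. Then \eqref{L4} yields
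\begin{equation}\label{eq:delta}
\delta:=\E[p\dot C_0]=\E[p\dot B]-\sum_{i\ge1}(1-\E[q_i])\dot m_i\le0.
\end{equation}
Indeed $p$ is decreasing and $\dot B$ is non-decreasing, so $\E[p\dot B]\le\E[\dot B]\le0$. Also $\eps_i(1-\E[q_i])\ge0$ and $\eps_i\dot m_i\ge0$.

Let $H$ be the space of families $z=(z_0,\dots,z_n)$ of functions of the state such that
\[
\E[z_0]=0,\qquad z_i=z_0\ \text{ off }F_i\quad(i\ge1).
\]
It contains $\dot q=(\dot q_0,\dots,\dot q_n)$. For $x,z\in H$ define
\begin{align*}
\mathcal S_i(x_i,z_i)&:=\E\Big[\frac{T_i}{q_i}x_iz_i\Big]-\frac{\E[T_ix_i]\,\E[T_iz_i]}{\E[T_iq_i]},\\
\mathcal A(x,z)&:=\sum_{i\ge0}\mathcal S_i(x_i,z_i)+\sum_{i\ge1}\sigma_i\E[x_i]\E[z_i],\\
\mathcal L(z)&:=-\E[\dot Bz_0]+\delta\,\frac{\E[T_0z_0]}{\E[T_0p]}-\sum_{i\ge1}\dot m_i\E[z_i].
\end{align*}
Up to its sign, $\mathcal S_i$ is the Slutsky form of party $i$ at the prices $q_i$.

\begin{Lemma}\label{lem:var}
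The form $\mathcal A$ is positive definite on $H$, and $\mathcal A(\dot q,z)=\mathcal L(z)$ for all $z\in H$.
\end{Lemma}

\begin{proof}
By the Cauchy--Schwarz inequality $\mathcal S_i(z_i,z_i)\ge0$, with equality only if $z_i$ is a multiple of $q_i$. If $\mathcal A(z,z)=0$, each $z_i$ is such a multiple and has mean zero, so $z=0$.

Equation \eqref{L1} gives $\theta_i\E[T_iq_i]=\E[T_i\dot q_i]+\E[q_i\dot C_i]$. Therefore
\begin{equation}\label{eq:theta}
\theta_0=\frac{\E[T_0\dot p]+\delta}{\E[T_0p]},\qquad \theta_i=\frac{\E[T_i\dot q_i]}{\E[T_iq_i]}\quad(i\ge1).
\end{equation}
Substituting in \eqref{L1}, one finds
\[
\E[z_0\dot C_0]=-\mathcal S_0(\dot p,z_0)+\delta\,\frac{\E[T_0z_0]}{\E[T_0p]},\qquad
\E[z_i\dot C_i]=-\mathcal S_i(\dot q_i,z_i)\quad(i\ge1).
\]
For $i\ge1$ the function $z_0-z_i$ has mean $-\E[z_i]$ and is supported on $F_i$, where $\dot C_i=\dot m_i+\sigma_i\E[\dot q_i]$. Hence
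\[
\E[z_0\dot C_i]=-\mathcal S_i(\dot q_i,z_i)-\big(\dot m_i+\sigma_i\E[\dot q_i]\big)\E[z_i].
\]
Finally \eqref{L4} and $\E[z_0]=0$ give $\sum_{i\ge0}\E[z_0\dot C_i]=\E[z_0\dot B]$, which is the claimed identity.
\end{proof}

\subsection{Cumulative coordinates}

Set $\eps_0:=1$. For $z\in H$ and $0\le s\le N$ define
\[
\Lambda_{i,s}(z):=-\sum_{r>s}\pi_rz_i(r)\ \text{ if }\eps_i=1,\qquad
\Lambda_{i,s}(z):=\sum_{r\le s}\pi_rz_i(r)\ \text{ if }\eps_i=-1.
\]
Each Agent's sum thus starts from the end of the state space opposite to the one where his bound binds. In both cases $\pi_sz_i(s)=\Lambda_{i,s}-\Lambda_{i,s-1}$, and for any function $g$ of the state,
\begin{equation}\label{eq:abel}
\E[gz_i]=g(N)\Lambda_{i,N}-g(1)\Lambda_{i,0}-\sum_{s=1}^{N-1}\big(g(s+1)-g(s)\big)\Lambda_{i,s}.
\end{equation}
Here $\Lambda_{i,N}=0$ for a floor, $\Lambda_{i,0}=0$ for a cap, and $\Lambda_{0,0}=\Lambda_{0,N}=0$. Since $\E[z_0]=0$, one also has $\Lambda_{0,s}=\sum_{r\le s}\pi_rz_0(r)$.

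The condition that $z_i=z_0$ off $F_i$ says exactly that $\Lambda_{i,s}=\Lambda_{0,s}$ for $s\ge|F_i|$ in the case of a floor, and for $s\le N-|F_i|$ in the case of a cap. The following linear forms are therefore a system of coordinates on $H$:
\begin{equation}\label{eq:coord}
\Lambda_{0,s}\ \ (0<s<N),\qquad \Lambda_{i,s}\ \ (s<|F_i|,\ \text{floor}),\qquad \Lambda_{i,s}\ \ (s>N-|F_i|,\ \text{cap}).
\end{equation}
Every $\Lambda_{i,s}$ is either equal to one of these coordinates or identically zero. The same holds for $-\eps_i\E[z_i]$, which is $\Lambda_{i,0}$ for a floor and $\Lambda_{i,N}$ for a cap.

\begin{Assumption}\label{ass:M}
The Principal is DARA, every Agent with a floor is DARA, and every Agent with a cap is IARA.
\end{Assumption}

\begin{Lemma}\label{lem:sign}
Under Assumption \ref{ass:M}, in the coordinates \eqref{eq:coord}, the off-diagonal entries of $\mathcal A$ are non-positive and the coefficients of $\mathcal L$ are non-negative. If neither $\Lambda_{i,s-1}$ nor $\Lambda_{i,s}$ is identically zero, the entry of $\mathcal A$ linking them is negative.
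\end{Lemma}

\begin{proof}
Since $C_i$ is non-decreasing in $s$, Assumption \ref{ass:M} makes $\eps_iT_i$ non-decreasing in $s$ for all $i\ge0$. By \eqref{eq:abel},
\begin{equation}\label{eq:key}
-\eps_i\E[T_iz_i]\ \text{ is a linear form with non-negative coefficients.}
\end{equation}
Now $\mathcal A(z,z)$ is a sum of terms of three kinds:
\[
\frac{T_i(s)}{\pi_sq_i(s)}\big(\Lambda_{i,s}-\Lambda_{i,s-1}\big)^2,\qquad
-\frac{\E[T_iz_i]^2}{\E[T_iq_i]},\qquad \sigma_i\E[z_i]^2.
\]
A term of the first kind has at most one cross product, whose coefficient is negative. All coefficients in a term of the second kind are non-positive, by \eqref{eq:key}. A term of the third kind has no cross product. This proves the assertions on $\mathcal A$.

The first term of $\mathcal L$ has non-negative coefficients by \eqref{eq:abel}, as $\dot B$ is non-decreasing. So does the second, by \eqref{eq:delta} and \eqref{eq:key}. The remaining terms are $-\dot m_i\E[z_i]=|\dot m_i|\,(-\eps_i\E[z_i])$.
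\end{proof}

\subsection{A general comparison theorem}

Call Agent $i$ \emph{partly constrained} if at the optimum $a_i\ne1/K_i$ and $W_i$ is not constant.

\begin{Theorem}[Spillovers of wage bounds]\label{theo:main}
Suppose that Assumption \ref{ass:M} holds, that both problems satisfy Assumption \ref{ass}, and that $(\tilde B,\tilde m)$ is tighter than $(B,m)$. The optimal actions and the state price densities then compare as follows.
\begin{enumerate}
\item $\tilde a_i\ge a_i$ for every Agent with a floor, and $\tilde a_i\le a_i$ for every Agent with a cap.
\item $\tilde p$ is larger than $p$ in the convex order.
\item If all the bounds are floors and $\tilde B=B$, then $\sum_i(\tilde a_i-a_i)\le\sum_i(\tilde m_i-m_i)$.
\item Suppose that $B$ takes finitely many values, that $\tilde m_j\ne m_j$, and that Agents $i$ and $j$ are partly constrained in the tighter problem. Then $\tilde a_i\ne a_i$.
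\end{enumerate}
\end{Theorem}

\begin{proof}
Suppose first that $B$ takes finitely many values. A symmetric positive definite matrix with non-positive off-diagonal entries has an inverse with non-negative entries. Moreover, an entry of the inverse is positive when its two indices are joined by a chain of non-zero entries of the matrix \cite[Chapter 6]{BP}. Lemmas \ref{lem:var} and \ref{lem:sign} therefore give, for almost every $\tau$,
\begin{equation}\label{eq:pos}
\Lambda_{i,s}(\dot q)\ge0\qquad\text{for all } i \text{ and } s.
\end{equation}
The optimum is Lipschitz in $\tau$, so inequalities on its derivative may be integrated over $[0,1]$.

\smallskip
\noindent 1. By \eqref{eq:pos}, $-\eps_i\E[\dot q_i]\ge0$. As $a_i=1/(K_i\E[q_i])$, this means that $\eps_i\dot a_i\ge0$.

\smallskip
\noindent 2. Integrating \eqref{eq:pos} for $i=0$ gives $\sum_{r\le s}\pi_r(\tilde p(r)-p(r))\ge0$ for all $s$, with equality for $s=N$. Let $\varphi$ be convex with right derivative $\varphi'$. Then $\varphi'(p)$ is non-increasing in $s$, and summation by parts gives
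\[
\E[\varphi(\tilde p)]-\E[\varphi(p)]\ge\E[\varphi'(p)(\tilde p-p)]\ge0.
\]

\smallskip
\noindent 3. By \eqref{eq:delta}, \eqref{eq:theta}, \eqref{eq:key} and \eqref{eq:pos}, $\theta_i\le0$ for all $i\ge0$. By \eqref{eq:pos}, $\dot p(1)\ge0$. Hence $\dot C_0(1)\le0$ by \eqref{L1}. If $F_i$ is not empty, it contains state $1$ and $\dot W_i(1)=\dot m_i$. If $F_i$ is empty, then $\dot q_i=\dot p$ and $\dot k_i=0$, so $\dot W_i(1)=\dot C_i(1)\le0\le\dot m_i$. It follows that
\[
\sum_{i\ge1}\dot a_i=\dot C_0(1)+\sum_{i\ge1}\dot W_i(1)\le\sum_{i\ge1}\dot m_i.
\]

\smallskip
\noindent 4. For $\tau$ near $1$ both Agents remain partly constrained, so $0<|F_i|<N$ and $0<|F_j|<N$ by Remark \ref{rem:dist} and \eqref{eq:slack}. By the last assertion of Lemma \ref{lem:sign}, the coordinates $\Lambda_{0,1},\dots,\Lambda_{0,N-1}$ form a chain, to which $-\eps_i\E[z_i]$ and $-\eps_j\E[z_j]$ are both joined. The coefficient of $\mathcal L$ on the latter coordinate is $|\dot m_j|>0$. Thus $-\eps_i\E[\dot q_i]>0$, and $\eps_i\dot a_i>0$, for almost every $\tau$ near $1$. Together with $\eps_i\dot a_i\ge0$ this gives the result.

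\smallskip
For a general $B$, let $\mathcal G_\nu$ be generated by the events $\{B\le l2^{-\nu}\}$, with $l$ an integer and $|l|\le\nu2^\nu$. On the successive non-null atoms of $\mathcal G_\nu$, the variable $\E[B|\mathcal G_\nu]$ is strictly increasing and $\E[\psi(B)|\mathcal G_\nu]$ is non-decreasing. Hence $(\E[\tilde B|\mathcal G_\nu],\tilde m)$ is tighter than $(\E[B|\mathcal G_\nu],m)$, and assertions 1 to 3 hold for this pair. They pass to the limit by Lemma \ref{lem:approx}. For assertion 2, both densities have mean one, so it is enough to test the Lipschitz functions $x\mapsto(x-t)^+$.
\end{proof}

\begin{Remark}
Assertion 2 describes the channel of the spillover. An Agent whose bound is tightened absorbs less risk, so income in bad states becomes more valuable to the firm relative to income in good states. Every floor forces a payment in bad states and every cap prevents one in good states. All bounds thus become more costly, and the Principal distorts each action further in order to loosen them.
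\end{Remark}

\begin{Example}[CARA utilities and Gaussian noise]
If all parties are CARA, Assumption \ref{ass:M} holds for any assignment of floors and caps. Let $B$ be Gaussian, and consider workers with minimum wages and executives with capped pay. Lowering the cap of a single executive weakly raises the action of every worker. Raising the minimum wage of a single worker weakly lowers the action of every executive. A larger variance of $B$ has both effects.
\end{Example}

\section{Necessity of the conditions on risk aversion}
\label{sec:conv}

A utility $U$ satisfies the \emph{Inada conditions} if $U'(\R)=(0,\infty)$. This holds for CARA utilities. In this section each part of Assumption \ref{ass:M} is shown to be necessary within that class.

\subsection{Problems with a prescribed optimum}

Take utilities satisfying the Inada conditions, signs $\eps_i$, and positive numbers $K_i$ and $\mu_i$. Take three states with positive probabilities, a positive $p$ with three distinct values and mean one, and thresholds $t_i>0$ which are not values of $p$. Let $q_0=p$, define the other $q_i$ by \eqref{eq:trunc}, and let $C_i:=(U_i')^{-1}(q_i/\mu_i)$ for $i\ge0$. For $i\ge1$ set
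\begin{gather*}
a_i:=\frac1{K_i\E[q_i]},\qquad W_i:=C_i+\kappa_i(a_i),\\
m_i:=(U_i')^{-1}(t_i/\mu_i)+\kappa_i(a_i),\qquad y_i:=U_i^{-1}\big(\E[U_i(C_i)]\big),
\end{gather*}
and let $B:=C_0+\sum_i(W_i-a_i)$. Then $B$ takes three distinct values, and $y_i\le m_i-\kappa_i(a_i)<m_i$ for a cap. By Proposition \ref{prop:KKT}, $(W,a)$ is the optimum of the resulting problem. By Lemma \ref{lem:lip} the optimum is $C^1$ in $m$ near this point. Its derivative in any direction $\dot m$ satisfies \eqref{L1}--\eqref{L4} with $\dot B=0$, since these equations use neither the sign of $\dot m$ nor the numbering of the states.

Changing $K_i$ in this construction affects the system \eqref{L1}--\eqref{L4} only through $\sigma_i$, which can be given any positive value. The risk tolerance of a CARA party can also be chosen freely, without changing $p$ or the $q_i$.

In the problems below no $F_i$ contains all three states. Set
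\[
f:=\dot p/p,\qquad Q_s:=\pi_sp(s),\qquad \phi_i:=t_i\,\mathbb{P}(F_i),\qquad \rho_i:=\phi_i\Big/\sum_{s\notin F_i}Q_s,
\]
and let $\langle f\rangle_i$ be the average of $f$ off $F_i$ with weights $Q_s$. For a CARA Agent, \eqref{L1}--\eqref{L3} give $\E[\dot q_i]=\theta_i\E[q_i]$ and
\begin{equation}\label{eq:cara}
\begin{gathered}
\theta_i=\langle f\rangle_i-\frac{\rho_i}{T_i}(\dot m_i-\dot k_i),\qquad \dot k_i=-\sigma_i\E[q_i]\,\theta_i,\\
\dot C_i=T_i\big(\langle f\rangle_i-f\big)-\rho_i(\dot m_i-\dot k_i)\quad\text{off }F_i.
\end{gathered}
\end{equation}
In particular $\dot a_i<0$ whenever $\theta_i>0$. Both proofs use the continuity of the solution of a square linear system with respect to its coefficients, at a point where the system is non-singular.

\subsection{A Principal who is not DARA}

\begin{Theorem}[A minimum wage that lowers every action]\label{theo:P}
Let $U_0$ satisfy the Inada conditions and fail to be DARA. Write $A=1/T_{U_0}$, and choose $x_1<x_2$ and an integer $n\ge2$ such that
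\begin{equation}\label{eq:n}
(n-1)A(x_2)>nA(x_1).
\end{equation}
There is a problem with this Principal, a three-valued $B$, and $n$ Agents with the same CARA utility, the same cost and the same floor, in which a small increase of the common floor strictly lowers every action.
\end{Theorem}

\begin{proof}
Let $x_3>x_2$ and write $A_s=A(x_s)$. In the construction above, choose $p$ and $\mu_0$ so that $C_0(s)=x_s$. Take
\[
t_1=\sqrt{p(1)p(2)},\qquad t_2=\dots=t_n=\sqrt{p(2)p(3)}.
\]
Then $F_1=\{1\}$ and $F_i=\{1,2\}$ for $i\ge2$. Give all Agents the risk tolerance $T$ and the cost parameter $K$, and choose $\mu_1,\dots,\mu_n$ so that the floors coincide. The parameters will be fixed in the order $x_3$, $\pi$, $T$, $K$.

Take $\dot m_i=1$ for all $i$ and set $g:=f-\theta_0$. Then $\dot C_0(s)=-g(s)/A_s$, and $f=g-\E[pg]$ because $\E[pf]=0$. Through \eqref{L2} and \eqref{eq:cara}, the first equation of \eqref{L4} and the equations for the $\dot k_i$ form a square linear system in $g(1),g(2),g(3),\dot k_1,\dots,\dot k_n$. When $K\to\infty$ all the $\sigma_i$ tend to zero. The limit system is $\dot k=0$ together with
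\begin{align*}
g(1)/A_1&=n,\\
g(2)/A_2&=n-1-\rho_1+T\big(\langle g\rangle_1-g(2)\big),\\
g(3)/A_3&=-(n-1)\rho_2-\rho_1+T\big(\langle g\rangle_1-g(3)\big).
\end{align*}
The last two equations are equivalent to their sum with weights $Q_2,Q_3$ and their difference:
\begin{align*}
\frac{Q_2}{A_2}g(2)+\frac{Q_3}{A_3}g(3)&=(n-1)(Q_2-\phi_2)-\phi_1,\\
\Big(T+\frac1{A_2}\Big)g(2)-\Big(T+\frac1{A_3}\Big)g(3)&=(n-1)(1+\rho_2).
\end{align*}
The determinant of this pair is negative, so the limit system is non-singular. Dividing the last equation by $T$ shows that, as $T\to\infty$, both $g(2)$ and $g(3)$ tend to
\[
G:=\frac{(n-1)(Q_2-\phi_2)-\phi_1}{Q_2/A_2+Q_3/A_3}.
\]
By \eqref{eq:cara} it follows that for every Agent,
\[
\lim_{T\to\infty}\ \lim_{K\to\infty}\theta_i=G-\big(Q_1nA_1+(1-Q_1)G\big)=Q_1(G-nA_1).
\]

It remains to obtain $G>nA_1$. As $\pi_1,\pi_3\to0$ with $x_3$ fixed, one has $Q_2\to1$, $Q_3\to0$, $\phi_1\to0$, and
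\[
G\longrightarrow(n-1)A_2\Big(1-\sqrt{U_0'(x_3)/U_0'(x_2)}\Big).
\]
By \eqref{eq:n} and the Inada conditions, this limit exceeds $nA_1$ for large $x_3$. Fix such an $x_3$, then $\pi$ such that $G>nA_1$, then a large $T$, and finally a large $K$. Every $\theta_i$ with $i\ge1$ is then positive, so every $\dot a_i$ is negative.
\end{proof}

\begin{Example}[Logarithmic utility]
The extended logarithmic utility of \cite{Martin} equals $\log x$ for $x\ge1$ and $-\frac12(x^2-4x+3)$ for $x<1$. It satisfies the Inada conditions, and $A(x)=1/(2-x)$ for $x\le1$. Condition \eqref{eq:n} holds with $x_1=-1$, $x_2=1$ and $n=2$. A Principal with this utility and two Agents may therefore respond to a higher minimum wage by asking both of them to work less.
\end{Example}

\subsection{An Agent who violates the condition}

When all bounds are floors, or all are caps, Theorem \ref{theo:main} says that every action is non-decreasing in every $m_j$. One Agent is enough to overturn this.

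\begin{Theorem}[A reversed spillover]\label{theo:A}
Let $U$ satisfy the Inada conditions and fail to be DARA (respectively IARA). There is a problem with a three-valued $B$ and three Agents, all with floors (respectively all with caps), in which $U_1=U$, all other parties are CARA, and $\partial a_3/\partial m_1<0$.
\end{Theorem}

\begin{proof}
Number the states from worst to best for floors, and from best to worst for caps. By hypothesis there are $c_2,c_3$ with $T_U(c_3)<T_U(c_2)$, where $c_3>c_2$ for floors and $c_3<c_2$ for caps. Prescribe
\[
p(3)/p(2)=U'(c_3)/U'(c_2),\qquad \mu_1=p(2)/U'(c_2).
\]
Fix the ratios of $p(1),t_1,t_2,t_3$ to $p(2)$ so that $p$ is strictly monotone, $t_1$ and $t_2$ lie strictly between $p(1)$ and $p(2)$, $t_3$ lies strictly between $p(2)$ and $p(3)$, and
\begin{equation}\label{eq:ratio}
\frac{t_2}{t_1}<1-\frac{T_U(c_3)}{T_U(c_2)}.
\end{equation}
This is possible if $p(1)/p(2)$ is large enough for floors, or small enough for caps. Then $F_1=F_2=\{1\}$, $F_3=\{1,2\}$, and $C_1(s)=c_s$ for $s=2,3$.

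Let $D:=Q_2T_U(c_2)+Q_3T_U(c_3)$. As $\pi_1,\pi_3\to0$, one has $D\to T_U(c_2)$ and $\E[q_2]\to1$. By \eqref{eq:ratio} the probabilities can be fixed so that
\begin{equation}\label{eq:gap}
\frac{1-t_2/t_1}{\E[q_2]}>\frac{T_U(c_3)}{D}.
\end{equation}
For $\eta>0$ choose the remaining parameters so that
\[
T_0=T_3=1,\qquad T_2=1/\eta,\qquad \sigma_1=\sigma_3=\eta,\qquad \sigma_2=1/\eta^2.
\]

Take $\dot m=(1,0,0)$ and write $f=\eta h$. For Agent 1, \eqref{L1}--\eqref{L3} give
\begin{align*}
D\,\theta_1&=\eta\sum_{s=2,3}Q_sT_U(c_s)h(s)-\phi_1(1-\dot k_1),\\
\dot k_1&=-\eta\Big(\phi_1\theta_1-\phi_1\frac{1-\dot k_1}{T_1(1)}+\eta\sum_{s=2,3}Q_sh(s)\Big).
\end{align*}
For Agents 2 and 3, \eqref{eq:cara} gives
\[
\eta\,\dot k_2=-\E[q_2]\big(\langle h\rangle_2+\rho_2\dot k_2\big),\qquad
\dot k_3=-\eta\,\E[q_3]\big(\eta h(3)+\rho_3\dot k_3\big).
\]
After eliminating $\theta_1$ and the $\dot C_i$, these equations and \eqref{L4} form a system of seven linear equations in $h(1),h(2),h(3),\theta_0,\dot k_1,\dot k_2,\dot k_3$. Its coefficients are continuous at $\eta=0$.

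At $\eta=0$ one has $\dot k_1=\dot k_3=0$ and $\langle h\rangle_2+\rho_2\dot k_2=0$. Consequently $\dot C_0=\theta_0$, $\dot C_3=0$, and
\[
\dot C_1=v:=\Big(1,\ -\frac{\phi_1T_U(c_2)}{D},\ -\frac{\phi_1T_U(c_3)}{D}\Big),\qquad
\dot C_2=\big(-\dot k_2,\ -h(2),\ -h(3)\big).
\]
By \eqref{L4}, $v+\dot C_2$ is a constant. The relation $\langle h\rangle_2+\rho_2\dot k_2=0$ says that $\E[q_2\dot C_2]=0$, so this constant is
\[
\frac{\E[q_2v]}{\E[q_2]}=\frac{\phi_2-\phi_1}{\E[q_2]}.
\]
This determines $\dot k_2$, $h(2)$ and $h(3)$, and then \eqref{L4} determines $h(1)$ and $\theta_0$. The same steps with $v=0$ show that the homogeneous system has only the zero solution, so the system at $\eta=0$ is non-singular. Since $\phi_2/\phi_1=t_2/t_1$, its solution satisfies
\begin{equation}\label{eq:h3}
h(3)=v(3)+\frac{\phi_1-\phi_2}{\E[q_2]}
=\phi_1\Big(\frac{1-t_2/t_1}{\E[q_2]}-\frac{T_U(c_3)}{D}\Big),
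\end{equation}
which is positive by \eqref{eq:gap}. Thus $h(3)>0$ for small $\eta>0$. The equation for $\dot k_3$ reads $(1+\eta\rho_3\E[q_3])\,\dot k_3=-\eta^2\E[q_3]\,h(3)$, and therefore $\dot a_3=\E[q_3]\dot k_3<0$.
\end{proof}

\begin{Remark}[Two-sided bounds]
The restriction to one bound per Agent cannot be dropped either, even when all parties are CARA. In the construction for floors, take any decreasing $p$ and $t_2<t_1$, and let Agent 1 be CARA with an additional cap binding in state 3. Thus $q_1=(t_1,p(2),t_1')$ with $p(3)<t_1'<p(2)$. The proof of Lemma \ref{lem:lip} still applies, since at most one of his bounds is active in each state. When his floor is raised, the limit system is the one above with $v=(1,-\phi_1/Q_2,0)$. The first equality in \eqref{eq:h3} gives $h(3)=(\phi_1-\phi_2)/\E[q_2]>0$, so the action of Agent 3 again falls.
\end{Remark}

\section{Conclusion}

In a Risk-Sharing problem with several Agents, a bound on one wage can affect the actions of colleagues even though production is additive and actions are contractible. With one bound per Agent, the direction of this effect is determined when the Principal and the Agents with floors are DARA and the Agents with caps are IARA. A tighter bound then spreads state prices and weakly increases every distortion. Among utilities satisfying the Inada conditions, these are exactly the conditions for the comparison to hold in every firm: each violation can be completed by CARA parties into a counterexample.

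\end{document}
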